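\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,graphicx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\mathtt{Regret}}
\newcommand{\CCV}{\mathtt{CCV}}
\newcommand{\xs}{x^\star}
\newcommand{\lowG}{\underline{\Gamma}}

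\title{SCONE: Near-Optimal Separation-Oracle Complexity in Every Dimension\\
for Adversarially Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $\cO(\log d)$, how many Separation Oracle (SO) calls a deterministic learner needs for adversarial Constrained Online Convex Optimization (COCO) in dimension $d$. Let $\kappa$ be the ratio of the diameter of the action set to the radius of a known inscribed ball. For $\beta\in(0,1/2]$, the BAGEL algorithm of Lu et al.\ has regret $\cO(T^{1-\beta})$ and cumulative constraint violation (CCV) $\cO(T^{1-\beta}\log T)$ with $\widetilde\cO(\kappa^2T^{2\beta})$ calls. Our algorithm, SCONE, has regret $\cO(T^{1-\beta})$ and CCV $\cO(T^{1-\beta}\sqrt{\log T})$ with
\[
\cO\bigl(\min\{\kappa^2T^{2\beta},\,d\log(\kappa T^\beta)\}+\min\{T^{2\beta},\,d^2\log T^\beta\}\bigr)
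\]
calls in total. All implied constants are absolute. We prove a lower bound within $\cO(\log d)$ of this count, jointly in $d$, $\kappa$, $T$ and $\beta$. Thus the geometry of the set is paid for only once, and optimal regret over a long horizon costs a number of calls that is logarithmic in $T$ but necessarily quadratic in $d$. In offline convex optimization the dependence on $d$ is linear.
\end{abstract}

\section{Introduction}

Constrained Online Convex Optimization (COCO) describes repeated decisions subject to two kinds of restrictions. A fixed action set must be respected in every round. Further constraints arrive over time and may be violated, provided that the total violation is small. When the action set is complicated, checking that a decision belongs to it can be the most expensive operation the learner performs. This paper asks how often that check is needed.

\paragraph{Problem Setup and Metrics.}
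In round $t\in[T]$ the learner picks $x_t$ in a convex set $\K\subseteq\R^d$. An adversary, who may react to $x_t$, then picks a convex cost $f_t$ and convex constraints $g_{t,1},\dots,g_{t,k}$. The learner sees their values and subgradients at $x_t$. Writing $\K^\star$ for the points of $\K$ at which every $g_{t,i}$ is nonpositive, we measure
\[
\Reg(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\K^\star}\sum_{t=1}^Tf_t(x),
\qquad
\CCV(T)=\max_{i\in[k]}\sum_{t=1}^T\bigl(g_{t,i}(x_t)\bigr)^+ .
\]

\paragraph{Access Oracles.}
The learner knows a bound $D$ on the diameter of $\K$ and a ball of radius $r$ inside $\K$. We put $\kappa=D/r$. Everything else about $\K$ comes from a Separation Oracle (SO), which accepts a query point in $\K$ and otherwise returns a separating hyperplane. Other lines of work assume a Projection Oracle (PO) or a Linear Optimization Oracle (LOO). As in \citet{lu2025bagel}, the resource we count is the total number of SO calls over all $T$ rounds.

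\paragraph{Research Landscape.}
The best guarantee we know of for COCO with an SO is Theorem~2 of \citet{lu2025bagel}. For $\beta\in(0,1/2]$, their algorithm BAGEL has regret $\cO(T^{1-\beta})$ and CCV $\cO(T^{1-\beta}\log T)$, and it makes $\widetilde\cO(\kappa^2T^{2\beta})$ calls. Even without time-varying constraints, the SO methods of \citet{garber2022} and \citet{mhammedi2025} query the oracle in every round. By contrast, the center-of-gravity method minimizes a single convex function to relative accuracy $T^{-\beta}$ with $\cO(d\log(\kappa T^\beta))$ calls. This gap raises a question.
\begin{quote}
\emph{How many separation calls does a given regret require, as a function of the horizon, the dimension and the geometry? Is the online problem more expensive than the offline one?}
\end{quote}
Write $H=T^\beta$. Our answer is that the order of the required number of calls lies between
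\begin{align}
\lowG&=d\log\Bigl(1+\frac{\kappa^2H^2}{d}\Bigr)+\min\Bigl\{H^2,\ \frac{d^2\log(dH)}{\log d}\Bigr\}
\quad\text{and}\label{eq:low}\\
\Gamma&=\min\{\kappa^2H^2,\ d\log(\kappa H)\}+\min\{H^2,\ d^2\log H\},\label{eq:up}
\end{align}
which differ by a factor $\cO(\log d)$. The first term of each is the cost of locating one good point. The second is the cost of maintaining enough certified points to follow an adversary, and it has no offline counterpart.

\paragraph{Contributions.}
We introduce SCONE (\underline{S}eparation-\underline{C}ertified \underline{ON}line \underline{E}xtrapolation) and prove the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Fewer calls in every dimension.}
SCONE has regret $\cO(T^{1-\beta})$ and CCV $\cO(T^{1-\beta}\sqrt{\log T})$ with $\cO(\Gamma)$ calls (Theorem~\ref{thm:main}). The assumptions are those of BAGEL, and the regret and CCV bounds do not depend on $d$ or $\kappa$. Since $\Gamma\le2\kappa^2T^{2\beta}$, the count is never worse than BAGEL's. For long horizons, one tuning gives regret $\cO(\sqrt T)$ and CCV $\cO(d\log T)$ with $\cO(d\log\kappa+d^2\log T)$ calls (Corollary~\ref{cor:long}).
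\item \textbf{Constant progress from $\cO(d)$ calls.}
The base algorithm plays convex combinations of accepted points for a whole phase. A phase makes at most $4(d+1)$ calls, however long it lasts, and it shrinks a volume-like potential by a constant factor (Theorem~\ref{thm:base}).
\item \textbf{A lower bound that is quadratic in the dimension.}
Every deterministic learner with this regret makes $\Omega(\lowG)$ calls, even for affine costs and no time-varying constraints (Theorem~\ref{thm:lower}). For well-conditioned sets the complexity is therefore $\min\{T^{2\beta},d^2\}$ up to logarithmic factors.
\end{enumerate}

\paragraph{Paper Outlook.}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:prelim} sets up the potential. Section~\ref{sec:base} presents the base algorithm, Section~\ref{sec:main} the main guarantee, and Section~\ref{sec:lower} the lower bound. Each theorem is followed by a sketch, and the appendices contain full proofs.

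\section{Literature Review}\label{sec:lit}

\paragraph{Projection-based algorithms for adversarial COCO.}
\citet{sinha2024} obtained $\cO(\sqrt T)$ regret and $\cO(\sqrt T\log T)$ CCV by weighting the constraints with an exponential Lyapunov function. \citet{sinha2025} traded additional regret for smaller, dimension-dependent violation. With regret $\cO(\sqrt T)$, projecting onto all revealed constraints gives CCV $\cO(\sqrt T)$ in fixed dimension \citep{sarkar2026} and $\cO(T^{1/3})$ in the plane \citep{bala2026}. \citet{aggarwal2026noisy} obtained the rate $\sqrt{T\log T}$ for a budget notion of violation under noisy feedback. These works do not seek to limit access to $\K$.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcccc}
\toprule
Reference & Regret & CCV & Oracle & Total calls\\
\midrule
\citet{sinha2024} & $\cO(\sqrt T)$ & $\cO(\sqrt T\log T)$ & PO & $\cO(T)$\\
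\citet{sarkar2026} & $\cO(\sqrt T)$ & $\cO_d(\sqrt T)$ & PO & $\cO(T)$\\
\citet{wang2025} & $\cO(T^{3/4})$ & $\cO(T^{3/4}\log T)$ & LOO & $\cO(T)$\\
\citet{mhammedi2025} & $\widetilde\cO(\sqrt{dT}+\kappa d)$ & not treated & SO & $\widetilde\cO(T)$\\
\citet{lu2025bagel} & $\cO(T^{1-\beta})$ & $\cO(T^{1-\beta}\log T)$ & SO & $\widetilde\cO(\kappa^2T^{2\beta})$\\
\midrule
Theorem~\ref{thm:main} & $\cO(T^{1-\beta})$ & $\cO(T^{1-\beta}\sqrt{\log T})$ & SO & $\cO(\Gamma)$\\
Corollary~\ref{cor:long} ($d\log T\le T$) & $\cO(\sqrt T)$ & $\cO(d\log T)$ & SO & $\cO(d\log\kappa+d^2\log T)$\\
Theorem~\ref{thm:lower} (lower bound) & $\cO(T^{1-\beta})$ & arbitrary & SO & $\Omega(\lowG)$, hence $\Omega(\Gamma/\log d)$\\
\bottomrule
\end{tabular}}
\caption{Guarantees for convex costs, with the diameter and the Lipschitz constant set to one. The notation $\cO_d$ hides a factor depending on $d$. The lower bound is for deterministic learners.}
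\end{table}

\paragraph{Projection-free Algorithms for OCO.}
Separation access was developed through infeasible projections \citep{garber2022} and gauge projections \citep{mhammedi2025}. \citet{garber2021} used a cutting-plane method inside each update of an online algorithm. For an LOO, \citet{aggarwal2026sharp} determined the dimension-free tradeoff between regret and the total number of calls. His lower bound confines the learner to the convex hull of known feasible points and makes old points lose their value repeatedly. Our lower bound uses both ideas, with different sets and costs. It also uses the choice of cost vectors orthogonal to the learner's points, as in \citet{abernethy2008} and \citet{chen2020}. The offline theory goes back to \citet{nemirovski1983}; a recent preprint treats it across all dimensions \citep{alldim2026}. The first term of \eqref{eq:low} comes from adapting the classical resisting oracle, and the second term is the new part.

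\paragraph{Projection-free Algorithms for Adversarial COCO.}
With an LOO, \citet{garber2024} obtained $\cO(T^{3/4})$ regret and $\cO(T^{7/8})$ CCV, and \citet{wang2025} lowered the CCV to $\cO(T^{3/4}\log T)$. The closest work to ours is \citet{lu2025bagel}, from which we take the model and the use of blocks in high dimension.

Several ingredients of SCONE are borrowed. Its potential is a continuous exponential-weights integral that also mixes over learning rates, as in \citet{koolen2015}. Cuts near the centroid follow the center-of-gravity method (see \citealp{bertsimas2004}). Testing the vertices of a cross-polytope comes from shallow-cut rounding \citep{gls1988}. Deleting infeasible comparators from an exponential-weights distribution appears for finitely many experts in \citet{sarkar2026}. Our high-dimensional modes combine the shrunk comparator of \citet{garber2022}, feasibility steps in the style of \citet{polyak1969}, and a growing weight in the spirit of \citet{sinha2024}. The main new algorithmic step is the extrapolation rule of Section~\ref{sec:base}.

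\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean unless marked otherwise, logarithms are natural, and $\B_a$ is the closed ball of radius $a$ about the origin. The symbol $\nabla$ denotes the observed subgradient. Throughout,
\[
H=T^\beta,\qquad R=T/H=T^{1-\beta},\qquad\text{so that}\qquad H\le\sqrt T\le R .
\]
We assume $H\ge2$, since otherwise any fixed action has regret and CCV of order $R$. The constants in $\cO(\cdot)$ and $\Omega(\cdot)$ in our results are absolute.

\paragraph{Constraint aggregation.}
Let $g_t=\max_ig_{t,i}$, with $\nabla g_t(x_t)$ taken from a maximizing constraint. We bound $\sum_t(g_t(x_t))^+$, which is at least $\CCV(T)$.

\paragraph{Assumptions.}
We use the three assumptions of \citet{lu2025bagel}.

\begin{assumption}[Action set]\label{a:set}
The set $\K$ is compact and convex with diameter at most $D$. The learner knows $D$, the affine hull of $\K$, and a ball of radius $r$ in that hull which is contained in $\K$. On a query $x$, the SO \emph{accepts} if $x\in\K$. Otherwise it \emph{rejects} and returns a vector $a$ with $\ip a{x-u}>0$ for all $u\in\K$.
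\end{assumption}

\begin{assumption}[Functions]\label{a:fun}
All $f_t$ and $g_{t,i}$ are convex on $\K$, with subgradients of norm at most a known $M_1$.
\end{assumption}

\begin{assumption}[Common feasibility]\label{a:feas}
The set $\K^\star$ is nonempty.
\end{assumption}

\paragraph{Action-set geometry.}
For the upper bounds we work inside the affine hull of $\K$, let $d$ be its dimension, and project all subgradients and oracle normals onto its direction space. After translating and rescaling,
\[
D=M_1=1,\qquad \B_{1/\kappa}\subseteq\K\subseteq\B_1,\qquad\kappa\ge2 .
\]
Let $\xs$ minimize the total cost over $\K^\star$. Convexity gives
\begin{equation}\label{eq:g}
g_t(x_t)\le\ip{\nabla g_t(x_t)}{x_t-\xs}\le1 .
\end{equation}
For $\epsilon\in(0,1]$ let $\U_\epsilon=(1-\epsilon)\xs+\epsilon\K$. This subset of $\K$ has volume $\epsilon^d\vol\K$ and lies within distance $\epsilon$ of $\xs$. At any moment let
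\[
L(u)=\sum_t\ip{\nabla f_t(x_t)}{x_t-u},
\]
where the sum is over the rounds processed so far. The function $L$ is $T$-Lipschitz and $|L|\le T$ on $\K$. At the end of the game, $\Reg(T)\le L(\xs)$.

\paragraph{States and the potential.}
A \emph{state} is a pair $(\W,s)$. Here $\W\subseteq\R^d$ is a convex body of candidate comparators, and the \emph{slack} $s(u)$ is $\rho\|u\|^2$ plus an affine function. We call $\rho>0$ the \emph{curvature}. Informally, $s(u)$ is the further regret that the learner can afford against $u$. Given parameters $\Lambda\ge1$ and $\rho_0>0$, set $\bar\tau=\Lambda/\rho_0$ and
\begin{equation}\label{eq:Z}
Z(\W,s)=\int_0^{\bar\tau}\!\!\int_{\W}\tau^{d+4}e^{-\tau s(u)}\,du\,d\tau .
\end{equation}
We write $\E$ for expectation under the normalized integrand. Let $n=d+1$. The vector $z=(\tau,y)=(\tau,\tau u)\in\R^n$ has density proportional to $\tau^4e^{-\tau s(y/\tau)}$ on the convex set $\{0<\tau\le\bar\tau,\ y\in\tau\W\}$. This density is log-concave, because $\|y\|^2/\tau$ is convex. The learner knows it explicitly, so computing its moments takes no SO calls. For $a\ne0$, the operation $\textsc{Cut}(x,a)$ replaces $\W$ by $\{u\in\W:\ip a{u-x}\le0\}$.

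\section{Base Algorithm: A Phase with $\cO(d)$ Separation Calls}\label{sec:base}

Let $\mu$ and $\Sigma$ be the mean and covariance of $z$ at the start of a phase, and let $\mu_0=\E\tau$. These quantities stay frozen during the phase. For $\|v\|\le1/10$ define
\[
\pi(v)=y/\tau,\qquad\text{where }(\tau,y)=\mu+\Sigma^{1/2}v .
\]
The denominator is positive (Appendix~\ref{app:base}). If the oracle rejects such a point, the resulting cut removes a constant fraction of $Z$. The difficulty is to make progress when it accepts.

The algorithm first certifies a cross-polytope in the coordinates $v$. Its inscribed ball has radius only of order $n^{-1/2}$. Whenever the accumulated gradient has moved that far, the algorithm closes a block and certifies one extrapolated point. Averaging with this point translates a half-size copy of the cross-polytope, so its $2n$ vertices need not be tested again.

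Fix $b=1/80$ and $c_0=b^2/16$. The instruction $\textsc{Test}(x)$ calls the SO at $x$. If the answer is a rejection with normal $a$, it performs $\textsc{Cut}(x,a)$ and ends the phase.

\begin{algorithm}[ht]
\caption{Base Algorithm (one phase)}\label{alg:base}
\begin{algorithmic}[1]
\Require State $(\W,s)$ with curvature $\rho$, violation threshold $\delta>0$
\State Compute $\mu,\Sigma,\mu_0$; set $J\gets\lfloor c_0\rho/\mu_0\rfloor$, $\Theta\gets0$, $\Delta\gets0$
\State $\textsc{Test}(\pi(8be_i))$ and $\textsc{Test}(\pi(-8be_i))$ for each standard basis vector $e_i$ of $\R^n$
\For{each successive round $t$}
  \State Play $x_t=\pi(v_t)$, where $v_t=4\Theta+8\Delta$
  \State $h_t\gets\Sigma^{1/2}\bigl(\ip{\nabla f_t(x_t)}{x_t},\,-\nabla f_t(x_t)\bigr)$;\quad $\Delta\gets\Delta+h_t$
  \State $s(u)\gets s(u)-\ip{\nabla f_t(x_t)}{x_t-u}$
  \If{$t=T$} end the phase \EndIf
  \If{$g_t(x_t)>\delta$} $\textsc{Cut}(x_t,\nabla g_t(x_t))$ and end the phase \EndIf
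  \If{the phase has lasted $J$ rounds} $s\gets s+1/\mu_0$ and end the phase \Comment{timeout}\EndIf
  \If{$\|\Delta\|\ge b/(2\sqrt n)$}
    \State $\Theta\gets\Theta+\Delta$;\quad $\Delta\gets0$ \Comment{close a block}
    \If{$\|\Theta\|\ge b$ or $2n$ blocks are closed} end the phase \Comment{movement}\EndIf
    \State $\textsc{Test}(\pi(8\Theta))$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
Suppose that $\bar\tau\le c_0\rho$. Then Algorithm~\ref{alg:base} plays only points of $\K$ and makes at most $4(d+1)$ SO calls. Its final state $(\W',s')$ satisfies
\[
\frac{Z(\W',s')}{Z(\W,s)}\le
\begin{cases}e^{b^2/4}&\text{if the phase contains round }T,\\ e^{-3b^2/4}&\text{otherwise.}\end{cases}
\]
If the phase lasts $\ell$ rounds, any constant added to $s$ by a timeout is at most $2\ell/(c_0\rho)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\Xi=\sum_th_t$ and let $\Delta_j$ be the block sums. The costs change $\log Z$ by at most $\|\Xi\|^2-\sum_t\ip{h_t}{v_t}$. The rule $v_t=4\Theta+8\Delta$ gives the identity
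\[
\sum_t\ip{h_t}{v_t}=2\|\Xi\|^2+2\sum_j\|\Delta_j\|^2-4\sum_t\|h_t\|^2 .
\]
So the potential falls both when the gradients drift in one direction and when they close many blocks without drifting. The Brascamp--Lieb inequality keeps the last sum small until the timeout. Cuts and timeouts reduce $Z$ directly. \emph{(The full proof is in Appendix~\ref{app:base}.)}
\end{proof}

\section{SCONE for Adversarial COCO under Separation-Oracle Access}\label{sec:main}

SCONE has three modes, one for each range of the dimension. In low dimension, the \emph{phased mode} computes a body containing $\K$ whose volume exceeds that of $\K$ by a factor depending only on $d$. It then repeats the base algorithm. In higher dimension it is cheaper to certify one action for each of about $H^2$ blocks of rounds. That action is a weighted mean of the comparators in the \emph{centroid mode}, and the minimizer of the slack in the \emph{minimizer mode}. These two modes share an operation $\textsc{Update}(x,F,a,\gamma)$, which sets
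\begin{equation}\label{eq:update}
G=F+\frac{\rho\gamma}2a,\qquad
s(u)\gets s(u)-\ip G{x-u}+\frac{\|G\|^2}{2\rho}+\frac{\rho\gamma^2}8\|u\|^2 .
\end{equation}
The curvature thereby changes from $\rho$ to $\rho(1+\gamma^2/8)$.

\begin{algorithm}[ht]
\caption{SCONE}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Phased mode}, with threshold $\delta\in(0,1/H]$
\State Compute $\W\supseteq\K$ with $\vol\W\le(40d^2)^d\vol\K$ (Lemma~\ref{lem:round})
\State $\Lambda\gets d\log(40d^2/\delta)$;\quad $\rho_0\gets R+\sqrt{\Lambda/c_0}$;\quad $s(u)\gets\rho_0\|u\|^2$
\State Run Algorithm~\ref{alg:base} repeatedly, passing on the state, until round $T$ has been played
\Statex
\Statex \textbf{Minimizer and centroid modes}
\State $\W\gets\B_1$;\quad $\Lambda\gets d\log(\kappa H)$;\quad $\rho_0\gets R$;\quad $s(u)\gets R\|u\|^2$
\State $B\gets\lceil T/H^2\rceil$;\quad $\delta\gets\sqrt{\log(2H)}/H$
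\For{each block $I$ of $B$ consecutive rounds (the last may be shorter)}
  \Repeat
    \State $x\gets\arg\min_{\R^d}s$ (minimizer) or $x\gets\E[\tau u]/\E[\tau]$ (centroid)
    \If{the SO rejects $x$, with normal $a$ scaled to unit length}
      \State $\textsc{Update}\bigl(x,0,a,\min\{\rho/(2T),\delta\}/\kappa\bigr)$ (minimizer) or $\textsc{Cut}(x,a)$ (centroid)
    \EndIf
  \Until{$x$ is accepted}
  \State Play $x$ in every round of $I$
  \State $F\gets\sum_{t\in I}\nabla f_t(x)$;\quad $a\gets\frac1B\sum_{t\in I:\,g_t(x)>0}\nabla g_t(x)$;\quad $\gamma\gets\bigl(\frac1B\sum_{t\in I}(g_t(x))^+-\delta\bigr)^+$
  \State $\textsc{Update}(x,F,a,\gamma)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:set}--\ref{a:feas} hold, let $\beta\in(0,1/2]$, and let $H=T^\beta\ge2$. Run Algorithm~\ref{alg:main} in the minimizer mode if $\kappa^2H^2\le d\log(\kappa H)$. Otherwise run it in the centroid mode if $H^2\le d^2\log H$, and in the phased mode with $\delta=1/H$ if not. Then every action lies in $\K$, and against every adversary
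\[
\Reg(T)=\cO\bigl(M_1DT^{1-\beta}\bigr),\qquad
\CCV(T)=\cO\bigl(M_1DT^{1-\beta}\sqrt{\log H}\bigr).
\]
The total number of SO calls is
\[
\cO(\Gamma)=\cO\bigl(\min\{\kappa^2H^2,\ d\log(\kappa H)\}+\min\{H^2,\ d^2\log H\}\bigr).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
No cut removes a small homothetic copy of $\K$ at $\xs$. Hence an upper bound on $Z$ keeps the slack near $\xs$ from being very negative, and this bounds the regret. The integral over $\tau$ also gives a lower bound: even if the slack grows to order $T$, $\log Z$ falls by only $\cO(\Lambda)$. So there are $\cO(\Lambda)$ phases in the phased mode and $\cO(\Lambda)$ rejections in the centroid mode. In the two modes that use \eqref{eq:update}, the curvature can grow only by a factor $\cO(H)$. This gives $\sum\gamma^2=\cO(\log H)$, which bounds the violation. The same limit on the curvature bounds the rejections in the minimizer mode. \emph{(The full proof is in Appendix~\ref{app:main}.)}
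\end{proof}

\begin{corollary}\label{cor:long}
Let $T\ge4$ and $d\log T\le T$. The phased mode with $\beta=1/2$ and $\delta=1/T$ has regret $\cO(M_1D\sqrt T)$ and CCV $\cO(M_1Dd\log T)$, and it makes $\cO(d\log\kappa+d^2\log T)$ SO calls.
\end{corollary}

\begin{remark}[Set Geometry]
In BAGEL's count, $\kappa^2$ multiplies $T^{2\beta}$. In Theorem~\ref{thm:main} the geometry costs at most an additive $\cO(d\log\kappa)$ calls, however long the horizon is.
\end{remark}

\section{Lower Bound on the Number of Separation Calls}\label{sec:lower}

The learner below receives $d,T,D,M_1$ and the inscribed ball. It must play in $\K$ on every instance consistent with these data. Its queries, memory and computation are unrestricted.

\begin{theorem}\label{thm:lower}
There is an absolute constant $H_0$ with the following property. Let $d\ge2$, $\kappa\ge12$ and $H\ge H_0$. Suppose that a deterministic learner has $\Reg(T)\le M_1DT/H$ on every instance in $\R^d$ with affine costs and $g_t\equiv0$. Then on some such instance it makes $\Omega(\lowG)$ SO calls. Moreover, $\Gamma=\cO(\lowG\log d)$.
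\end{theorem}

\begin{proof}[Proof Sketch]
The learner can play only in the convex hull of the given ball and its accepted queries. For the second term of $\lowG$, the relevant face of $\K$ is the product of a Euclidean ball and an auxiliary set. The adversary rewards a direction in the ball that none of the certified points can exploit. After order $d$ calls it would run out of such directions. It then commits to a value in one auxiliary coordinate and penalizes deviations from it. This devalues the old points and costs the final comparator nothing. There are order $d$ auxiliary coordinates, which yields $d^2$. Nested arcs of a parabola allow each coordinate to be used about $\log H/\log d$ times. \emph{(The full proof is in Appendix~\ref{app:lower}.)}
\end{proof}

\begin{remark}[Performance-Oracle Tradeoff]
Replacing $H$ by $H/C$ for a constant $C$ changes $\lowG$ by a constant factor, so for large $H$ Theorem~\ref{thm:lower} applies to the regret guarantee of Theorem~\ref{thm:main}. The two bounds agree up to constants in the following ranges.
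\begin{center}
\begin{tabular}{ll}
\toprule
Range & Optimal number of calls\\
\midrule
$d\ge\kappa^2T^{2\beta}$ & $\Theta(\kappa^2T^{2\beta})$\\
$d\ge T^\beta$ and $\kappa=\cO(1)$ & $\Theta(T^{2\beta})$\\
$T^\beta\le d\le\kappa T^\beta$ & $\Theta(T^{2\beta}+d\log(\kappa T^\beta))$\\
$d=\cO(1)$ & $\Theta(\log(\kappa T^\beta))$\\
\bottomrule
\end{tabular}
\end{center}
For $\kappa=\cO(1)$ and $H\ge d$, the online problem needs $\Omega(d^2\log H/\log d)$ calls, whereas offline minimization to accuracy $1/H$ needs only $\cO(d\log H)$.
\end{remark}

\section{Conclusions}

The separation cost of adversarial COCO is the sum of a search cost, which carries all dependence on the geometry, and a certification cost. The latter grows like $T^{2\beta}$ until it reaches about $d^2$, and only logarithmically afterwards. SCONE attains this sum up to a factor $\cO(\log d)$, with the regret rate of BAGEL and a smaller violation bound.

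\paragraph{Limitations.}
A factor $\cO(\log d)$ remains between our bounds. The lower bound concerns deterministic learners, and we do not know the complexity of randomized learners against oblivious adversaries. We do not claim that the CCV bounds are optimal. Finally, we count oracle calls and not arithmetic. The centroid and phased modes use exact moments of explicit log-concave densities, which cost far more than a gradient step, and we have not optimized the constants. The minimizer mode uses $\cO(d)$ arithmetic operations per round and per call.

\appendix

\section{Useful lemmas}\label{app:lemmas}

We rely on four published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item Linear marginals of log-concave densities are log-concave. If $X$ is a real log-concave variable with mean $0$ and variance $1$, then $\Pr(X\ge0)\ge1/e$, the density of $X$ is at most $1$, and $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$ \citep[Section~5]{lv2007}.
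\item If the uniform law on a convex body in $\R^d$ has mean $0$ and identity covariance, then the body is contained in $\B_{d+1}$ \citep[Theorem~4.1]{kls1995}.
\item Let $e^{-\Psi}$ be a probability density on an open convex set, with $\Psi$ of class $C^2$ and $\nabla^2\Psi\succ0$. Every smooth function $X$ of finite variance satisfies $\operatorname{Var}X\le\E\ip{(\nabla^2\Psi)^{-1}\nabla X}{\nabla X}$ \citep{bl1976,bobkov2000}.
\item Centered jointly Gaussian variables $X_1,\dots,X_N$ satisfy $\Pr(|X_i|\le t_i\ \forall i)\ge\prod_i\Pr(|X_i|\le t_i)$ \citep{sidak1967}.
\end{enumerate}

\begin{lemma}\label{lem:lc}
Let $z$ have a log-concave density with mean $\mu$ and covariance $\Sigma$, and let $V=\Sigma^{-1/2}(z-\mu)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A halfspace whose boundary contains a point $\mu+\Sigma^{1/2}v$ with $\|v\|\le1/10$ has probability in $[1/4,3/4]$.
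\item If $\|h\|\le1/10$, then $\E e^{\ip hV}\le e^{\|h\|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the marginal of $V$ in a unit direction. By (F1), $\Pr(X\ge1/10)\ge1/e-1/10>1/4$. Applying this to both unit normals of the whitened halfspace proves (i). The tail bound in (F1) gives $\E|X|^j\le e\,j!$. For $0\le\alpha\le1/10$ it follows that
\[
\E e^{\alpha X}\le1+\frac{\alpha^2}2+\frac{e\alpha^3}{1-\alpha}\le1+\alpha^2,
\]
which proves (ii).
\end{proof}

\begin{lemma}\label{lem:var}
Consider a state with curvature $\rho$. Let $\phi$ be an affine function with gradient $w$, and let $X=\tau\phi(u)$. Then
\[
\operatorname{Var}X\le\frac14\E X^2+\frac{\|w\|^2}{2\rho}\E\tau .
\]
\end{lemma}

\begin{proof}
Up to an affine term, the negative log-density of $z=(\tau,y)$ is $\Psi=-4\log\tau+\rho\|y\|^2/\tau$. In a direction $(\dot\tau,\dot y)$, the second derivative of $\Psi$ and the first derivative of $X$ are
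\[
\frac{4\dot\tau^2}{\tau^2}+\frac{2\rho}\tau\|\dot y-\dot\tau u\|^2
\qquad\text{and}\qquad
\phi(u)\dot\tau+\ip w{\dot y-\dot\tau u}.
\]
The Hessian is diagonal in the coordinates $(\dot\tau,\dot y-\dot\tau u)$. Hence
$\ip{(\nabla^2\Psi)^{-1}\nabla X}{\nabla X}=\tau^2\phi(u)^2/4+\tau\|w\|^2/(2\rho)$, and (F3) applies.
\end{proof}

\begin{lemma}\label{lem:centroid}
Consider a state with curvature $\rho$, and let $x=\E[\tau u]/\E[\tau]$. For any $G\in\R^d$, adding $\|G\|^2/(2\rho)-\ip G{x-u}$ to $s(u)$ does not increase $Z$.
\end{lemma}

\begin{proof}
Let $\phi(u)=\ip G{x-u}$. For real $\alpha$, define $\psi(\alpha)$ by
\[
\E\exp\bigl(\tau(\alpha\phi(u)-\psi(\alpha))\bigr)=1 .
\]
As a function of the value $\psi(\alpha)$, the left side decreases from $\infty$ to $0$ with negative derivative. The variables $\tau$ and $u$ are bounded. So $\psi$ is well defined and smooth, and $\psi(0)=0$.

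Let $\E_\alpha$ refer to the state with slack $s-\alpha\phi+\psi(\alpha)$, which also has curvature $\rho$. Put $X=\tau(\phi(u)-\psi'(\alpha))$. Differentiating once and twice gives
\[
\E_\alpha X=0,\qquad\E_\alpha X^2=\psi''(\alpha)\,\E_\alpha\tau .
\]
The first identity and the choice of $x$ give $\psi'(0)=0$. Lemma~\ref{lem:var} gives $\frac34\E_\alpha X^2\le\|G\|^2\E_\alpha\tau/(2\rho)$, so $\psi''\le\|G\|^2/\rho$. Therefore $\psi(1)\le\|G\|^2/(2\rho)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:pot}
Let $Z_0=Z(\W_0,\rho_0\|\cdot\|^2)$ and $Z=Z(\W,s)$. Suppose that $\U\subseteq\W$, that $\vol\U\ge e^{-\Lambda}\vol\W_0$, and that $s\le S$ on $\U$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $Z\le eZ_0$, then $S\ge-6\rho_0$.
\item If $S\ge\rho_0$, then $\log(Z_0/Z)\le2\Lambda+(d+5)\log(S/\rho_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=d+5$. Then $Z_0\le\vol(\W_0)\bar\tau^m/m$. For (i) we may assume $S<0$. Restricting \eqref{eq:Z} to $u\in\U$ and $\tau\ge\bar\tau/2$ gives $Z\ge\frac12e^{-\Lambda+\bar\tau|S|/2}Z_0$. Hence $\Lambda|S|/(2\rho_0)\le\Lambda+1+\log2\le3\Lambda$.

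For (ii), restrict \eqref{eq:Z} to $u\in\U$ and $\tau\le\Lambda/S\le\bar\tau$. This gives
$Z\ge\vol(\U)e^{-\Lambda}(\Lambda/S)^m/m\ge e^{-2\Lambda}(\rho_0/S)^mZ_0$.
\end{proof}

\begin{lemma}\label{lem:round}
With $\cO(d\log\kappa)$ SO calls one can compute a convex body $\W\supseteq\K$ with $\vol\W\le(40d^2)^d\vol\K$.
\end{lemma}

\begin{proof}
Start with $\W=\B_1$. Suppose that $p_1,\dots,p_{i-1}$ have been found, where $i\le d$. Let $\mu$ and $\Sigma$ be the mean and covariance of the uniform law on $\W$. Choose a unit vector $w$ orthogonal to $p_1,\dots,p_{i-1}$ with $\ip w\mu\ge0$. Put $\sigma=\|\Sigma^{1/2}w\|$ and query $p=\mu+\Sigma w/(10\sigma)$. If $p$ is rejected, cut $\W$ at $p$ and repeat. If it is accepted, set $(p_i,w_i,\sigma_i)=(p,w,\sigma)$. Stop after $d$ acceptances.

By Lemma~\ref{lem:lc}(i), each rejection multiplies $\vol\W$ by at most $3/4$. Since $\W\supseteq\K\supseteq\B_{1/\kappa}$ throughout, there are $\cO(d\log\kappa)$ rejections.

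The matrix $(\ip{w_i}{p_j})$ is triangular with diagonal entries at least $\sigma_i/10$. Hence $|\det(w_i)|\,|\det(p_j)|\ge\prod_i(\sigma_i/10)$. By (F2), the final $\W$ has width at most $2(d+1)\sigma_i$ in direction $w_i$. Therefore
\[
\vol\W\le\frac{\prod_i2(d+1)\sigma_i}{|\det(w_i)|}\le(20(d+1))^d\,|\det(p_j)|\le(20(d+1))^d\,d!\,\vol\K .
\]
The last step uses $\conv\{0,p_1,\dots,p_d\}\subseteq\K$. Finally, $(20(d+1))^dd!\le(40d^2)^d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

All expectations refer to the state at the start of the phase, and $V=\Sigma^{-1/2}(z-\mu)$. Since $\mu_0\le\bar\tau\le c_0\rho$, we have $J\ge1$ and $J\ge c_0\rho/(2\mu_0)$. A timeout occurs after $\ell=J$ rounds and adds $1/\mu_0\le2\ell/(c_0\rho)$. This proves the last assertion of the theorem.

\paragraph{Feasibility and calls.}
Let $\|v\|\le1/10$, and let $\tau_v$ be the first coordinate of $\mu+\Sigma^{1/2}v$. Lemma~\ref{lem:lc}(i) gives $\Pr(\tau\le\tau_v)\ge1/4$, so $\tau_v>0$ and $\pi(v)$ is defined. The set
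\[
\mathcal C=\{v:\|v\|\le1/10,\ \pi(v)\in\K\}
\]
is convex, being the intersection of a ball with an affine preimage of the cone $\{\tau>0,\ y\in\tau\K\}$.

Whenever an action is played, all earlier tests in the phase were accepted. So $\mathcal C$ contains the $\ell_1$-ball of radius $8b=1/10$. It also contains $8\Theta$, which is either $0$ or a tested point with $\|\Theta\|<b$. At that moment $\|\Delta\|<b/(2\sqrt n)$, so $\|16\Delta\|_1\le8b$. Hence
\[
v_t=\tfrac12(8\Theta)+\tfrac12(16\Delta)\in\mathcal C,
\]
and $x_t\in\K$. There are at most $2n$ initial tests and fewer than $2n$ later ones.

\paragraph{Size of the increments.}
The function $X_t=\tau\ip{\nabla f_t(x_t)}{x_t-u}$ is linear in $z$ and vanishes at $\mu+\Sigma^{1/2}v_t$. By the definition of $h_t$,
\[
X_t=\ip{h_t}{V-v_t}.
\]
Thus $\operatorname{Var}X_t=\|h_t\|^2$ and $\E X_t^2\le2\|h_t\|^2$. Lemma~\ref{lem:var} gives $\|h_t\|^2\le\mu_0/\rho$. Summing over at most $J$ rounds,
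\begin{equation}\label{eq:noise}
\sum_t\|h_t\|^2\le c_0=b^2/16 .
\end{equation}
Let $\Xi=\sum_th_t$ over the whole phase. Just before the last round of the phase, $\|\Theta\|<b$ and $\|\Delta\|<b/2$. Also $\|h_t\|\le b/4$ by \eqref{eq:noise}. Hence $\|\Xi\|\le2b=1/40$.

\paragraph{Effect of the costs.}
Let $\Delta_1,\Delta_2,\dots$ be the sums of $h_t$ over the blocks, including a final unclosed block if there is one. Put $A=\sum_j\|\Delta_j\|^2$. Let $\Theta^{(t)}$ and $\Delta^{(t)}$ be the values used to form $v_t$. Expanding squares gives
\[
2\sum_t\ip{h_t}{\Theta^{(t)}}=\|\Xi\|^2-A,
\qquad
2\sum_t\ip{h_t}{\Delta^{(t)}}=A-\sum_t\|h_t\|^2 .
\]
With \eqref{eq:noise}, it follows that
\[
\sum_t\ip{h_t}{v_t}\ge2\|\Xi\|^2+2A-b^2/4 .
\]
The cost updates multiply the integrand of \eqref{eq:Z} by $Y=\exp(\sum_tX_t)=\exp(\ip\Xi V-\sum_t\ip{h_t}{v_t})$. Applying Lemma~\ref{lem:lc}(ii) to $\Xi$ and to $2\Xi$ yields
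\begin{equation}\label{eq:Y}
\E Y\le\exp\bigl(-\|\Xi\|^2-2A+b^2/4\bigr),\qquad\E Y^2\le e^{b^2/2}.
\end{equation}
These bounds also hold for a phase with no rounds, in which $Y=1$.

\paragraph{The four endings.}
The ratio of the final potential to the initial one is $\E[Y\chi]$. Here $\chi$ is the indicator of the retained halfspace after a cut, $\chi=e^{-\tau/\mu_0}$ after a timeout, and $\chi=1$ otherwise.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Round $T$.} The ratio is at most $e^{b^2/4}$ by \eqref{eq:Y}.
\item \emph{Movement.} Either $\|\Xi\|\ge b$, or $2A\ge2\cdot2n\cdot b^2/(4n)=b^2$. By \eqref{eq:Y} the ratio is at most $e^{-3b^2/4}$.
\item \emph{Cut.} The cut is at a point $x=\pi(v)$ with $\|v\|\le1/10$. Its normal $a$ is nonzero; for a violated constraint this follows from \eqref{eq:g}. The retained set is $\{\ip ay\le\tau\ip ax\}$, and its boundary contains $\mu+\Sigma^{1/2}v$. So $\E\chi^2\in[1/4,3/4]$ by Lemma~\ref{lem:lc}(i). In particular $\W'$ is a convex body.
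\item \emph{Timeout.} By (F1), $\Pr(\tau\ge\mu_0)\ge1/e$. So $\E\chi^2\le1-e^{-1}+e^{-3}\le3/4$.
\end{itemize}
In the last two cases, the Cauchy--Schwarz inequality and \eqref{eq:Y} give $\E[Y\chi]\le e^{b^2/4}\sqrt{3/4}\le e^{-3b^2/4}$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:long}}\label{app:main}

We analyze the modes separately and then select among them.

\begin{lemma}\label{lem:phased}
For $\delta\in(0,1/H]$ and $\Lambda=d\log(40d^2/\delta)$, the phased mode plays in $\K$ and satisfies
\[
\Reg(T)=\cO(R+\sqrt\Lambda),\qquad\CCV(T)\le\delta T+\cO(\Lambda).
\]
It makes $\cO(d\log\kappa+d\Lambda)$ SO calls.
\end{lemma}

\begin{proof}
The curvature stays equal to $\rho_0$, and $\bar\tau=\Lambda/\rho_0\le c_0\rho_0$. So Theorem~\ref{thm:base} applies to every phase.

Oracle cuts remove no point of $\K$. If $g_t(x_t)>\delta$ and $u\in\U_\delta$, then \eqref{eq:g} gives $\ip{\nabla g_t(x_t)}{u-x_t}\le\delta-g_t(x_t)<0$. Thus $\U_\delta\subseteq\W$ at all times. By Lemma~\ref{lem:round}, $\vol\U_\delta\ge e^{-\Lambda}\vol\W_0$, where $\W_0$ is the initial body. The timeouts add at most $2T/(c_0\rho_0)\le2R/c_0$ to the slack in total. Therefore, at the end of each phase,
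\begin{equation}\label{eq:slackphase}
s(u)\le\rho_0+2R/c_0-L(u)\qquad\text{for all }u\in\U_\delta .
\end{equation}

Apply Lemma~\ref{lem:pot}(ii) with $S=\rho_0+2R/c_0+T$. It shows that $\log Z$ never falls below its initial value by more than $2\Lambda+(d+5)\log(1+2/c_0+H)$. This is $\cO(\Lambda)$ because $H\le1/\delta$. By Theorem~\ref{thm:base}, the algorithm reaches round $T$ within $\cO(\Lambda)$ phases. Each phase makes at most $4(d+1)$ calls and has at most one round with $g_t(x_t)>\delta$. Together with Lemma~\ref{lem:round} and \eqref{eq:g}, this proves the bounds on the calls and the CCV.

The final potential is at most $e^{b^2/4}$ times the initial one. By \eqref{eq:slackphase}, Lemma~\ref{lem:pot}(i) applies with $S=\rho_0+2R/c_0+\delta T-L(\xs)$. It gives $L(\xs)\le7\rho_0+2R/c_0+R$.
\end{proof}

\begin{lemma}\label{lem:blocked}
The minimizer and centroid modes play in $\K$ and satisfy $\Reg(T)=\cO(R)$ and $\CCV(T)=\cO(R\sqrt{\log H})$. The minimizer mode makes $\cO(\kappa^2H^2)$ SO calls. The centroid mode makes $\cO(H^2+d\log(\kappa H))$ SO calls.
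\end{lemma}

\begin{proof}
Only accepted points are played, and each block has one accepted query. The number $N$ of blocks satisfies $N\le2H^2$ and $NB\le2T$. Also $BT\le2R^2$. So the vectors $F$ of all updates satisfy $\sum\|F\|^2\le BT\le2R^2$. We have $1/H\le\delta\le1$, and every update has $\|a\|\le1$ and $0\le\gamma\le1$.

\emph{An upper bound on the slack.}
Call $u\in\K$ \emph{valid} if $\gamma\ip a{x-u}\ge\gamma^2$ for every update made so far. Since $\|G\|^2/(2\rho)\le\|F\|^2/\rho+\rho\gamma^2/4$, an update changes $s(u)$ at a valid point by at most
\[
-\ip F{x-u}-\frac{\rho\gamma^2}2+\frac{\|F\|^2}\rho+\frac{\rho\gamma^2}4+\frac{\rho\gamma^2}8
=-\ip F{x-u}+\frac{\|F\|^2}\rho-\frac{\rho\gamma^2}8 .
\]
The quantity $\rho\gamma^2/8$ is the increase in curvature. Initially $s(u)\le R$ and $\rho=R$. Summing over the updates shows that, with $\rho$ the current curvature,
\begin{equation}\label{eq:valid}
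s(u)\le4R-\rho-L(u)\qquad\text{for every valid }u .
\end{equation}
For the update that ends a block $I$, \eqref{eq:g} gives $\ip a{x-\xs}\ge\frac1B\sum_{t\in I}(g_t(x))^+$. So these updates meet the validity condition at every $u$ with $\|u-\xs\|\le\delta$.

\emph{Minimizer mode.}
Before an update, $s(u)=s(x)+\rho\|u-x\|^2$. Since $\rho\|u-x\|^2-\ip G{x-u}\ge-\|G\|^2/(4\rho)$, no update decreases $\min s$. Hence $s\ge0$ at all times.

At any moment put $\epsilon=\min\{\rho/(2T),\delta\}$ and $u=(1-\epsilon)\xs$. Then $\|u-\xs\|\le\epsilon\le\delta$. Consider an earlier rejection of a point $x$ with unit normal $a$. The point $u+\epsilon a/\kappa$ lies in $\K$, so $\ip a{x-u}\ge\epsilon/\kappa$. This is at least the value of $\gamma$ used then, because the curvature is nondecreasing. Thus $u$ is valid. Since $L(u)\ge L(\xs)-\rho/2$, \eqref{eq:valid} gives
\[
L(\xs)+\rho/2\le4R .
\]

\emph{Centroid mode.}
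By Lemma~\ref{lem:centroid}, and because the last term of \eqref{eq:update} is nonnegative, no update increases $Z$. In the coordinates $z$, the cut at a rejected point passes through the mean. By Lemma~\ref{lem:lc}(i) it multiplies $Z$ by at most $3/4$. The set $\U_{1/H}$ is never cut, consists of valid points, and has volume at least $(\kappa H)^{-d}\vol\B_1=e^{-\Lambda}\vol\B_1$. By \eqref{eq:valid}, on this set
\[
s\le5R-\rho-L(\xs)\qquad\text{and}\qquad s\le3R+T\le3T .
\]
Lemma~\ref{lem:pot}(i) gives $L(\xs)+\rho\le11R$. Lemma~\ref{lem:pot}(ii) bounds the number of rejections by $\cO(\Lambda+d\log(3H))=\cO(d\log(\kappa H))$.

\emph{Regret and violation.}
In both modes, $L(\xs)+\rho/2\le11R$ at all times. Hence $\Reg(T)\le11R$. As $L(\xs)\ge-T$, we also get $\rho\le22R+2T\le13HR$. Using $\log(1+\gamma^2/8)\ge\gamma^2/16$, we obtain $\sum\gamma^2\le16\log(13H)$. By the Cauchy--Schwarz inequality and $B^2N\le4R^2$,
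\[
\CCV(T)\le B\sum_{\text{blocks}}(\gamma+\delta)\le8R\sqrt{\log(13H)}+2T\delta=\cO(R\sqrt{\log H}).
\]

\emph{Rejections in the minimizer mode.}
A rejection that occurs while $2^jR\le\rho<2^{j+1}R$ has $\gamma\ge\gamma_j:=\min\{2^{j-1}/H,\delta\}/\kappa$. By Bernoulli's inequality there are at most $1+8/\gamma_j^2$ such rejections. Summing over $0\le j\le\log_2(13H)$ gives
\[
\cO\bigl(\log H+\kappa^2H^2+\kappa^2\delta^{-2}\log H\bigr)=\cO(\kappa^2H^2).
\]
In both modes the bound on rejections holds for every finite part of the execution, so all inner loops terminate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimizer mode is selected when the first minimum in \eqref{eq:up} equals $\kappa^2H^2$. When the centroid mode is selected, $\Gamma=d\log(\kappa H)+H^2$. Lemma~\ref{lem:blocked} covers both cases.

In the remaining case, $\Gamma=d\log(\kappa H)+d^2\log H$ and $d<H/\sqrt{\log H}\le H^2$. With $\delta=1/H$ this gives $\Lambda=\cO(d\log H)=\cO(H\sqrt{\log H})$. Since $H\le R$, we have $\Lambda=\cO(R\sqrt{\log H})$ and $\sqrt\Lambda=\cO(R)$. Lemma~\ref{lem:phased} now gives all three bounds. Undoing the normalization multiplies regret and CCV by $M_1D$.
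\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Here $d\le T$, so $\Lambda=\cO(d\log T)=\cO(T)$. Apply Lemma~\ref{lem:phased}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Q$ be the learner's worst-case number of calls, which we may assume is finite. We may also assume that it never repeats a query. The given ball is $\B_r$, and by rescaling we may choose $D$ and $M_1$ in each construction. The adversaries below react to the queries. Since the learner is deterministic, each of them produces a fixed set, oracle and cost sequence on which the learner behaves in the same way.

\begin{lemma}\label{lem:hull}
Every action lies in the convex hull of $\B_r$ and the queries accepted before it.
\end{lemma}

\begin{proof}
This hull $\K'$ satisfies $\B_r\subseteq\K'\subseteq\K$, so it is an admissible action set. All answers given so far are correct for $\K'$, and they extend to an SO for $\K'$. With that oracle and the same affine costs, the learner plays the same action. Hence the action lies in $\K'$.
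\end{proof}

\subsection{The search cost}

\begin{lemma}\label{lem:search}
Let $k\in[d-1]$ and $h\ge1$ be integers. If $H>6$ and $18^h\sqrt k<\kappa H/144$, then $Q>kh$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the first coordinate of $x\in\R^d$ and $w$ the next $k$ coordinates. For sign vectors $\sigma^1,\dots,\sigma^h\in\{\pm1\}^k$, define
\[
\omega_j=\frac{9^{1-j}}{2\sqrt k},\qquad m^j=\sum_{l\le j}\omega_l\sigma^l,\qquad
\Psi_j(x)=\|w-\alpha m^j\|_\infty-\frac{\alpha\omega_j}4,\qquad
\Phi=\max_{j\in[h]}2^{-j}\Psi_j ,
\]
and let
\[
\K=\{x\in\B_3:\alpha+\tfrac\kappa{12}\Phi(x)\le1\}.
\]
The function $\Phi$ is a maximum of linear functions. Since $\|m^j\|\le9/16$ and $\omega_j\le1/2$, we have $\Phi(x)\le\|x\|$. As $\kappa\ge12$, it follows that $\B_{6/\kappa}\subseteq\K$. Take $D=6$, $M_1=1$ and $f_t(x)=-\alpha$.

Suppose that $Q\le kh$. The oracle uses the $j$th group of $k$ queries to fix $\sigma^j$, one coordinate per query. Given a query $x$, it selects the unfixed coordinate $i$ with the largest $|w_i-\alpha m_i^{j-1}|$. It fixes $\sigma_i^j$ so that
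\[
|w_i-\alpha m_i^j|=|w_i-\alpha m_i^{j-1}|+\omega_j|\alpha| .
\]
However the remaining signs are chosen, $X=\|w-\alpha m^j\|_\infty$ is attained at a coordinate that is already fixed, and $X\ge\omega_j|\alpha|$. So $\Psi_j(x)\ge3X/4\ge0$. For $l>j$ we have $\|m^l-m^j\|_\infty\le\omega_j/8$, and hence
\[
\Psi_l(x)\le X+\omega_j|\alpha|(\tfrac18+\tfrac1{36})\le\tfrac32X\le2\Psi_j(x).
\]
Therefore $\Phi(x)\ge0$, and $\Phi(x)$ is attained by a linear piece that depends only on fixed signs. If $\|x\|>3$, the oracle rejects with normal $x$. Otherwise, if $\alpha+\frac\kappa{12}\Phi(x)>1$, it rejects with the normal of the inequality given by that piece. In the remaining case it accepts, and then $\alpha\le1$. These answers are correct for every completion of the signs.

By Lemma~\ref{lem:hull}, all actions have $\alpha\le1$. Complete the signs arbitrarily and let $p=(1,m^h,0)$. Then $\Psi_j(p)\le-\omega_j/8$ for all $j$, so $\Phi(p)\le-18^{-h}/(2\sqrt k)$. Put $\epsilon=\min\{1,\kappa18^{-h}/(24\sqrt k)\}$. The point $(1+\epsilon)p$ has norm at most $3$, and it lies in $\K$ because $(1+\epsilon)(1-\epsilon)\le1$. So the regret is at least $\epsilon T>6T/H$, a contradiction.
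\end{proof}

\subsection{The certification cost}

Let $q\ge1$ be an integer with $14q+1\le d$. Write the first $14q+1$ coordinates as $(\alpha,y,w)\in\R\times\R^{2q}\times\R^{12q}$. Let $\Y$ be a compact convex subset of the unit ball of $\R^{2q}$ with $0\in\Y$. Define
\[
\mathcal F=\{(1,y,w,0):y\in\Y,\ \|w\|\le1\},\qquad\K=\conv(\B_{1/2}\cup\mathcal F),
\]
and fix any SO for $\K$. Take $D=4$, $r=4/\kappa$ and $M_1=6$. The learner's regret is then at most $R'=24T/H$.

Each accepted query is a convex combination of a point of $\B_{1/2}$ and a point of $\mathcal F$. The adversary \emph{records} one such point of $\mathcal F$. \emph{Epoch} $j\ge0$ consists of the rounds played after exactly $j$ calls; let $T_j\ge0$ be its length. Throughout epoch $j$ the cost is
\[
f(x)=4(1-\alpha)+P_j(y)-\xi_j\ip{a_j}w .
\]
Here $\xi_j\in[0,1]$, $a_j$ is a unit vector, and $P_j$ is affine and nonnegative on $\Y$ with $\|\nabla P_j\|\le3$. Such a cost is $6$-Lipschitz. We shall arrange that
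\begin{equation}\label{eq:block}
\xi_j|\ip{a_j}w|\le P_j(y)\quad\text{for every point recorded in the first $j$ calls.}
\end{equation}
Condition \eqref{eq:block} does not depend on the sign of $a_j$. We choose the sign so that $\ip{a_j}{\sum_{i<j}T_i\xi_ia_i}\ge0$.

The cost is nonnegative at all recorded points. On $\B_{1/2}$ it is at least $2-\frac32-\frac12=0$. By Lemma~\ref{lem:hull}, the learner's cost is nonnegative in every round. The choice of signs gives $\|\sum_jT_j\xi_ja_j\|^2\ge\sum_jT_j^2\xi_j^2$. Compare with the point of $\mathcal F$ whose $w$-part is the unit vector along this sum. For every $y^\star\in\Y$ we obtain
\begin{equation}\label{eq:core}
\Reg(T)\ge\Bigl(\sum_jT_j^2\xi_j^2\Bigr)^{1/2}-\sum_jT_jP_j(y^\star).
\end{equation}
In both constructions below, \emph{stage} $i\ge0$ consists of epochs $iq,\dots,(i+1)q-1$. For $i\ge1$ it starts just after call number $iq$ has been answered and its point, if any, recorded.

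\begin{lemma}\label{lem:cube}
If $14q+1\le d$ and $H>720q$, then $Q\ge q^2$.
\end{lemma}

\begin{proof}
Suppose that $Q<q^2$, so that only stages $0,\dots,q-1$ can occur. Take $\Y=[0,q^{-1/2}]^q\times\{0\}^q$ and $\xi_j=1/30$.

\emph{Choosing the penalties.}
Each recorded point has an \emph{age} $\ell$ and a number $m$ of \emph{misses}, both initially zero. Its \emph{weight} is $(4/3)^\ell4^{-m}$. At the start of stage $i\ge1$ the adversary chooses $\sigma_i\in\{0,q^{-1/2}\}$. Every recorded point then gains one unit of age, and it gains a miss if $|y_i-\sigma_i|\ge1/(2\sqrt q)$.

Each point would gain a miss under at least one of the two choices. So the adversary can choose $\sigma_i$ to give a miss to points that carry at least half of the total weight. This multiplies the total weight by at most $\frac43(\frac12+\frac18)=\frac56$. At most $q$ points are recorded between consecutive stage starts. By induction the total weight never exceeds $6q$. Moreover, at most $q$ points have any given age.

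During stage $i$ the penalty is the affine function that agrees on $\Y$ with
\[
P(y)=\sum_{l=1}^i(i-l+1)^{-2/3}\,|y_l-\sigma_l|
\]
and does not involve the last $q$ coordinates. Its squared gradient norm is at most $\sum_{l\ge1}l^{-4/3}\le4$.

Call a point \emph{heavy} if its weight is at least $1$, and \emph{light} otherwise. There are at most $6q$ heavy points. A light point has $\ell\ge1$ and $m>\ell\log(4/3)/\log4>\ell/5$. Its misses occurred at the last $\ell$ stage starts, and the corresponding coefficients in $P$ are at least $\ell^{-2/3}$. Hence
\begin{equation}\label{eq:light}
P(y)\ge\frac{\ell^{1/3}}{10\sqrt q}\qquad\text{at every light point of age }\ell .
\end{equation}

\emph{Choosing the directions.}
At the start of an epoch, take a $6q$-dimensional subspace of $\R^{12q}$ orthogonal to the $w$-parts of all heavy points. Let $G$ be a standard Gaussian vector in this subspace. For $\|w\|\le1$ we have $\Pr(|\ip Gw|>t)\le e^{-t^2/2}$. By (F4), the probability that $|\ip Gw|\le3\ell^{1/3}$ for every light point, where $\ell$ is its age, is at least
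\[
\prod_{\ell\ge1}\bigl(1-e^{-4.5\ell^{2/3}}\bigr)^q\ge2^{-q}.
\]
Here we used $e^{-x}\le6/x^3$, which gives $\sum_\ell e^{-4.5\ell^{2/3}}<1/2$. On the other hand,
\[
\Pr(\|G\|^2\le q)\le e^{q/2}\,\E e^{-\|G\|^2/2}=e^{q/2}2^{-3q}<2^{-q}.
\]
So some realization satisfies all the inequalities for light points and has $\|G\|>\sqrt q$. Take $a_j=\pm G/\|G\|$. Then \eqref{eq:block} holds at heavy points by orthogonality and at light points by \eqref{eq:light}.

\emph{Regret.}
Let $y^\star_i=\sigma_i$ for each chosen $\sigma_i$, and let the other coordinates be zero. All penalties vanish at $y^\star$. There are at most $q^2$ epochs, so \eqref{eq:core} gives $\Reg(T)\ge T/(30q)>R'$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:parabola}
If $14q+1\le d$, then $\displaystyle Q\ge q^2\Bigl(\frac{\log(H/48)}{\log(128q^6)}-1\Bigr)$.
\end{lemma}

\begin{proof}
Let $\Y$ consist of the vectors $y=(2q)^{-1/2}(p_i,p_i')_{i\in[q]}$ in which each pair $(p_i,p_i')$ lies in $\conv\{(\theta,\theta^2):0\le\theta\le1\}$. Then $p_i'\ge p_i^2$. Put $A=8q^3$. \emph{Level} $l\ge1$ consists of stages $(l-1)q,\dots,lq-1$, and so of $q^2$ epochs. In these epochs we take $\xi_j=\zeta_l$, where
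\[
\zeta_l=\frac{A^{2-2l}}{16q^4\sqrt{2q}} .
\]

\emph{Choosing the penalties and directions.}
The adversary keeps closed intervals $I_1,\dots,I_q$, initially equal to $[0,1]$. It refines $I_i$ at the start of the $i$th stage of each level. We maintain that, just after its refinement in level $l$, the interval $I_i$ has length $A^{-l}$ and contains the coordinate $p_i$ of no recorded point.

Just before that refinement, $I_i$ has length $A^{1-l}$. At most $q^2$ recorded points have $p_i\in I_i$, since at most $q^2$ calls were made after the previous refinement or the start of the game. Split $I_i$ into $2q^2$ equal parts. Choose a part whose interior contains no recorded $p_i$, and let $\theta$ be its midpoint. Replace $I_i$ by the interval of length $A^{-l}$ centered at $\theta$. It lies in the interior of the chosen part because $A>2q^2$. During this stage use the penalty
\[
P(y)=\frac{p_i'-2\theta p_i+\theta^2}{\sqrt{2q}},
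\qquad\text{which satisfies}\qquad
P(y)\ge\frac{(p_i-\theta)^2}{\sqrt{2q}}\ \text{ on }\Y .
\]
Its gradient with respect to $y$ has norm at most $\sqrt5$.

Every point recorded before the stage has $|p_i-\theta|\ge A^{1-l}/(4q^2)$, and hence $P(y)\ge\zeta_l$. Such a point satisfies \eqref{eq:block} for any unit vector. In each epoch of the stage there are fewer than $q$ newer recorded points, and we take $a_j$ orthogonal to their $w$-parts. Thus \eqref{eq:block} holds.

\emph{Regret.}
Choose $\theta_i$ in the final interval $I_i$, and let $y^\star$ have pairs $(\theta_i,\theta_i^2)$. The intervals are nested, so each penalty of level $l$ satisfies
\[
P(y^\star)\le A^{-2l}/\sqrt{2q}\le\zeta_l/(4q).
\]
Let $N_l$ be the number of rounds played in level $l$, and put $X_l=\zeta_lN_l/q$. A level has $q^2$ epochs, so \eqref{eq:core} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:levels}
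\Reg(T)\ge\max_lX_l-\frac14\sum_lX_l .
\end{equation}
The same bound holds, counting only the rounds up to a given one, if all later costs are replaced by zero.

Suppose that some $X_l$ reaches $2^lR'$. At the first round in which this happens, replace all later costs by zero. Then $\sum_{l'<l}X_{l'}<2^lR'\le X_l$. By \eqref{eq:levels} the regret exceeds $X_l/2\ge R'$, which is impossible.

Hence $X_l<2^lR'$ for all $l$. Let $h$ be the level of round $T$. Since $q/\zeta_l\le A^{2l}$,
\[
T=\sum_{l\le h}N_l\le R'\sum_{l\le h}(2A^2)^l\le\frac{48T}H(128q^6)^h .
\]
Reaching level $h$ takes $q^2(h-1)$ calls, and the lemma follows.
\end{proof}

\subsection{Combining the bounds}

Take $H_0=2600$ and put $E=\kappa H/2600\ge1$. Apply Lemma~\ref{lem:search} with
\[
k=\min\{d-1,\lfloor E^2\rfloor\},\qquad h=1+\lfloor\log_{18}(E/\sqrt k)\rfloor .
\]
This is allowed because $18^h\sqrt k\le18E<\kappa H/144$. If $k<d-1$, then $Q>k\ge E^2/2$. If $k=d-1$, then $Q=\Omega(d(1+\log(E^2/k)))$. In both cases
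\[
Q=\Omega\bigl(d\log(1+\kappa^2H^2/d)\bigr).
\]

For the second term of $\lowG$ there are three cases.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item If $d\le14$, that term is $\cO(\log H)$, so it is at most a constant multiple of the first term.
\item If $d\ge15$ and $H\le d^{20}$, it is at most $21\min\{H^2,d^2\}$. Lemma~\ref{lem:cube} with $q=\min\{\lfloor(d-1)/14\rfloor,\lfloor H/721\rfloor\}$ gives $Q=\Omega(\min\{H^2,d^2\})$.
\item If $d\ge15$ and $H>d^{20}$, take $q=\lfloor(d-1)/14\rfloor\ge d/28$. Then $128q^6\le d^6$ and $H/48\ge H^{0.9}$. Lemma~\ref{lem:parabola} gives $Q\ge q^2\log H/(10\log d)=\Omega(d^2\log(dH)/\log d)$.
\end{itemize}
Since $Q$ is at least a constant multiple of each term, $Q=\Omega(\lowG)$.

It remains to compare $\Gamma$ with $\lowG$. The second term of $\Gamma$ is at most $\max\{1,\log d\}$ times that of $\lowG$. For the first terms, let $x=\kappa^2H^2$. If $x\le d$, then $d\log(1+x/d)\ge x/2$. If $d<x\le d^2$, then $d\log(1+x/d)\ge d\log2$, while $d\log(\kappa H)\le d\log d$. If $x>d^2$, then $d\log(1+x/d)\ge d\log(\kappa H)$. Hence $\Gamma=\cO(\lowG\log d)$. \qed

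\end{document}
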